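\documentclass[nopreprintline, authoryear, 11pt]{elsarticle}
\usepackage[a4paper, margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern, amsmath, amssymb, amsthm, dsfont}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remarks}{Remarks}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Gaussian-ARMA Representation of a Copula-Based Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Copulas allow the serial dependence of a stationary time series to be specified separately from its marginal distribution. In the copula-ARMA model of Joe, a latent Markov sequence of order $p$ is fed into a moving aggregate of order $q$. Pappert and Joe showed that, with Gaussian copulas, the normal scores of this model form a Gaussian-ARMA$(p,p+q-1)$ process. We give a short and self-contained proof, including the formulas for all coefficients. After a rescaling, the recursion for the conditional distributions of a Gaussian D-vine is a single subtraction. The AR and MA parts are two special cases of it, and a product of polynomials combines them. No correlation matrix, partial correlation or result on linear prediction is needed. We also correct two index ranges in the original formula for the MA coefficients.
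\end{abstract}

\begin{keyword}
Copula-based time series \sep D-vine \sep Durbin--Levinson recursion \sep Gaussian ARMA
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{Sec:Introduction}

A stationary Markov process of order $p$ with continuous margins is described by one univariate distribution and one $(p+1)$-variate copula. \cite{chen2006} study estimation for $p=1$, and \cite{smith2010} and \cite{nagler2022} reach higher orders with vine copulas. Most ARMA processes are not Markov of any order, so their copula analogues require a further construction.

Three such constructions are relevant here. First, \cite{joe2014}, Sect.~3.14, passes a latent Markov sequence through a moving aggregate (MAG) that shares its innovations. Second, \cite{bladt2022} let the order of a stationary D-vine be infinite. Third, \cite{pappert2024} uses a moving aggregate as the input of a Markov recursion. In each case one wants to know which linear process is obtained when all copulas are Gaussian.

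We consider the first construction. Its updating equations are
\begin{align}
U_t = h(\varepsilon_t,\ldots,\varepsilon_{t-q+1}, W_{t-q}), \quad
W_t = g(\varepsilon_t,W_{t-1},\ldots,W_{t-p}), \quad
\varepsilon_t \stackrel{iid}{\sim} U(0,1),
\label{Eq:Model}
\end{align}
for $t \in \mathbb{Z}$. Here $g$ and $h$ are conditional quantile functions, evaluated at level $\varepsilon_t$, of an AR copula $C$ and a MAG copula $K$. Both copulas will be built from bivariate Gaussian copulas. We use two properties of the latter: they are symmetric in their arguments, and for parameter $\rho \in (-1,1)$ the conditional cumulative distribution function (CDF) is
\begin{align}
A_{\rho}(u|v) = \Phi\left( \frac{\Phi^{-1}(u) - \rho\, \Phi^{-1}(v)}{(1 - \rho^2)^{1/2}} \right),
\label{Eq:Bivariate}
\end{align}
where $\Phi$ is the standard normal CDF.

Proposition~1 of \cite{pappert2026} identifies $\{\Phi^{-1}(U_t)\}$ as a Gaussian-ARMA$(p,p+q-1)$ process with explicit coefficients. Theirs is the only proof for general orders that we know of, and it consists of three separate arguments. The AR part is quoted from \cite{bladt2022}, Eqs.~17 and~18. The MA part is obtained by composing $q$ conditional CDFs. The latent process is then eliminated by substituting for each of its $p$ lags. Most of the theory lies behind the quoted formula. The standard route to it identifies a Gaussian vine with a multivariate normal law having prescribed partial correlations, computes the conditional distributions of that law, and applies the Durbin--Levinson algorithm. For this algorithm see \cite{brockwell1991}, Sect.~5.2, or the recent derivation by partial regression in \cite{gong2026}.

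Our contributions are the following.
\begin{itemize}
\item[a)] We derive the AR and the MA part from one identity, which is the D-vine recursion written on a suitable scale. This bypasses all three stages of the standard route.
\item[b)] We eliminate the latent process in one line and obtain the MA polynomial in closed form. The closed form shows that two index ranges in the original statement have to be corrected when $q \geq 2$.
\end{itemize}

Sect.~\ref{Sec:Model} specifies the copulas, states the result and credits the ideas used. Sect.~\ref{Sec:Discussion} compares the two proofs. The complete proof is in \ref{App:Proof}.

\section{Copula-ARMA model with Gaussian vines}
\label{Sec:Model}

A vector $(V_0,\ldots,V_n)$ with $U(0,1)$ margins follows a \textit{Gaussian D-vine} with parameters $\rho_{ij} \in (-1,1)$, $0 \leq i < j \leq n$, if the conditional copula of $(V_i,V_j)$ given $V_{i+1},\ldots,V_{j-1}$ is Gaussian with parameter $\rho_{ij}$. The parameters determine the law, since the law of each block $(V_i,\ldots,V_j)$ is built from those of $(V_i,\ldots,V_{j-1})$ and $(V_{i+1},\ldots,V_j)$ and one pair-copula.

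Write $F_{i|1:k}$ for the conditional CDF of $V_i$ at $v_i$ given $V_1 = v_1,\ldots,V_k = v_k$, with $F_{i|1:0} = v_i$. Given $V_1,\ldots,V_{k-1}$, the pair $(V_0,V_k)$ has margins $F_{0|1:(k-1)}$ and $F_{k|1:(k-1)}$ and a Gaussian copula. Conditioning on its second entry gives the usual vine recursion \citep{joe1996},
\begin{align}
F_{0|1:k} = A_{\rho_{0k}}\bigl( F_{0|1:(k-1)} \,\big|\, F_{k|1:(k-1)} \bigr), \quad 1 \leq k \leq n.
\label{Eq:Vine}
\end{align}

The AR copula $C$ is the \textit{stationary D-vine} with $n = p$ and $\rho_{ij} = \alpha_{j-i}$. The MAG copula $K$ is the \textit{MAG D-vine} with $n = q$, $\rho_{0j} = \beta_j$ and $\rho_{ij} = 0$ for $i \geq 1$, so that $V_1,\ldots,V_q$ are independent. The values $g(\varepsilon,v_1,\ldots,v_p)$ and $h(\varepsilon,v_1,\ldots,v_q)$ are the solutions $v_0$ of $F_{0|1:n} = \varepsilon$ under $C$ and $K$, respectively. In particular $W_t = \varepsilon_t$ if $p = 0$. Under $C$, the blocks $(V_0,\ldots,V_{p-1})$ and $(V_1,\ldots,V_p)$ have the same law. This law is therefore invariant for the latent recursion, and Eq.~\ref{Eq:Model} has a solution with $W_t \sim U(0,1)$ for all $t$.

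\subsection{Relation to linear models}

The following is Proposition~1 of \cite{pappert2026}, with the correction described in Remarks~\ref{Remarks:ARMA}~a). We write $B$ for the backshift operator. Empty sums are zero and empty products are one.

\begin{prop}[Gaussian-ARMA representation]
\label{prop:ARMA}
Let $p \geq 0$ and $q \geq 1$. Suppose that Eq.~\ref{Eq:Model} holds with the above copulas $C$ and $K$, and that $W_t \sim U(0,1)$ for all $t$. Put
\begin{align*}
\sigma_{\alpha} = \prod_{j=1}^p (1-\alpha_j^2)^{1/2}, \quad
\sigma_{\beta} = \prod_{j=1}^q (1-\beta_j^2)^{1/2}, \quad
\xi_t = \sigma_{\alpha}\Phi^{-1}(\varepsilon_t), \quad
\eta_t = \sigma_{\beta}\Phi^{-1}(\varepsilon_t),
\end{align*}
so that $\xi_t \stackrel{iid}{\sim} N(0,\sigma_{\alpha}^2)$ and $\eta_t \stackrel{iid}{\sim} N(0,\sigma_{\beta}^2)$. Then $X_t = \Phi^{-1}(W_t)$ and $Y_t = \Phi^{-1}(U_t)$ are stationary Gaussian processes with mean zero and variance one, and they have the following representations.
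\begin{itemize}
\item[a)] $\{X_t\}$ is the AR$(p)$ process $X_t = \sum_{j=1}^p \phi_j^{(p)} X_{t-j} + \xi_t$, where
\begin{align}
\phi_k^{(k)} = \alpha_k, \qquad
\phi_j^{(k)} = \phi_j^{(k-1)} - \alpha_k \phi_{k-j}^{(k-1)}, \quad 1 \leq j < k.
\label{Eq:AR}
\end{align}
\item[b)] For $p = 0$, $\{Y_t\}$ is the MA$(q)$ process $Y_t = \eta_t + \sum_{i=1}^q \theta_i \eta_{t-i}$, where
\begin{align}
\theta_i = \sigma_{\beta}^{-1} \beta_i \prod_{j=1}^{i-1} (1-\beta_j^2)^{1/2}.
\label{Eq:MA}
\end{align}
\item[c)] For $p \geq 1$, $\{Y_t\}$ is the ARMA$(p,p+q-1)$ process $\phi(B) Y_t = \Psi(B) \eta_t$, where
\begin{align}
\phi(z) = 1 - \sum_{j=1}^p \phi_j^{(p)} z^j, \quad
\vartheta(z) = 1 + \sum_{i=1}^{q-1} \theta_i z^i, \quad
\Psi(z) = \phi(z)\vartheta(z) + \sigma_{\alpha} \theta_q z^q.
\label{Eq:Polynomials}
\end{align}
Written out, $Y_t = \eta_t + \sum_{j=1}^p \phi_j^{(p)} Y_{t-j} + \sum_{j=1}^{p+q-1} \Psi_j \eta_{t-j}$ with
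\begin{align}
\Psi_j = \theta_j \mathds{1}\{j < q\} + \sigma_{\alpha}\theta_q \mathds{1}\{j = q\} - \phi_j^{(p)} \mathds{1}\{j \leq p\}
- \sum_{\substack{m+i = j \\ 1 \leq m \leq p,\ 1 \leq i < q}} \phi_m^{(p)} \theta_i.
\label{Eq:ARMA}
\end{align}
\end{itemize}
\end{prop}

\begin{proof}
See \ref{App:Proof}.
\end{proof}

The first example shows how the proof produces the coefficients. The second shows why the correction is needed.

\begin{example}[$p=2$, $q=1$]
Each lag of the AR copula subtracts a multiple of the current linear form read backwards. Starting from $x_0$, we get $x_0 - \alpha_1 x_1$ and then $(x_0 - \alpha_1 x_1) - \alpha_2 (x_2 - \alpha_1 x_1)$. Hence $\phi(z) = 1 - \alpha_1(1-\alpha_2) z - \alpha_2 z^2$. Since $\vartheta = 1$, we have $\Psi(z) = \phi(z) + \sigma_{\alpha}\theta_1 z$. This agrees with Example~4 of \cite{pappert2026}.
\end{example}

\begin{example}[$p=1$, $q=2$]
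\label{Example:(1,2)}
Now $\Psi(z) = (1-\alpha_1 z)(1 + \theta_1 z) + \sigma_{\alpha}\theta_2 z^2$. Take $\alpha_1 = \beta_1 = 0$ and $\beta_2 \neq 0$. Then $Y_t = \eta_t + \theta_2 \eta_{t-2}$, which has variance $(1-\beta_2^2) + \beta_2^2 = 1$. The formula printed in \cite{pappert2026} gives the coefficient $2\theta_2$ instead. The variance would then be $1 + 3\beta_2^2$, which is impossible because $U_t$ is uniform.
\end{example}

\begin{remarks}
\label{Remarks:ARMA}
On the statement of Prop.~\ref{prop:ARMA} and the sources of the proof.
\begin{itemize}
\item[a)] For $q = 1$, Eq.~\ref{Eq:ARMA} is the formula of \cite{pappert2026}. For $q \geq 2$, their statement has $j \leq q$ and $i \leq q$ in place of our two strict inequalities, and Example~\ref{Example:(1,2)} shows that it then fails. The slip occurs only in the final collection of terms. The preceding line of their derivation has the correct ranges.
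\item[b)] The linearity of Eq.~\ref{Eq:Bivariate} in normal scores is well known; see, e.g., its use for Gaussian vines by \cite{gauss2025}. \cite{bladt2022} write Eq.~\ref{Eq:Vine} in terms of forward and backward Rosenblatt functions, and our $r_k$ and $b_k$ below are rescaled normal scores of these functions.
\item[c)] Eq.~\ref{Eq:Reversal} below has the form of the Levinson, or Szeg\H{o}, recursion \citep[see][]{bingham2012}. The classical proofs of that recursion also use time reversal, applied to covariances. We apply it directly to the vine. The use of Rouch\'e's theorem at the end of the proof is the classical argument behind the Schur--Cohn stability test \citep{cohn1922}.
\end{itemize}
\end{remarks}

\section{Discussion}
\label{Sec:Discussion}

The main saving is in part a). The standard route first finds the joint law of the Gaussian vine and then solves a prediction problem to get back to its conditional distributions. The model, however, is defined by these conditional distributions, and Eq.~\ref{Eq:Vine} already computes them. On the right scale it is the recursion for the AR coefficients. We never need to know that $\alpha_k$ is a partial correlation or that $\sigma_{\alpha}^2$ is a prediction variance. Joint normality is a conclusion of the argument and plays no role in finding the coefficients.

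Parts b) and c) are closer to \cite{pappert2026}. The same rescaling turns their $q$-fold composition into a sum. Their substitutions are replaced by the familiar device of applying the AR polynomial to both sides. This also accounts for the MA order $p+q-1$: it comes from the product $\phi(z)\vartheta(z)$, whose factors have degrees at most $p$ and $q-1$.

\appendix

\section{Proof of Proposition~\ref{prop:ARMA}}
\label{App:Proof}

\begin{proof}
For any Gaussian D-vine, put $s_k = \prod_{j=1}^k (1-\rho_{0j}^2)^{1/2}$ and regard
\begin{align*}
r_k = s_k \Phi^{-1}\bigl(F_{0|1:k}\bigr), \qquad b_k = s_{k-1} \Phi^{-1}\bigl(F_{k|1:(k-1)}\bigr)
\end{align*}
as functions of the normal scores $x_i = \Phi^{-1}(v_i)$. The last factor of $s_k$ cancels the denominator in Eq.~\ref{Eq:Bivariate}, so Eq.~\ref{Eq:Vine} becomes
\begin{align}
r_0 = x_0, \qquad r_k = r_{k-1} - \rho_{0k}\, b_k.
\label{Eq:Key}
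\end{align}
The equation $F_{0|1:n} = \varepsilon_t$, which defines $g$ and $h$, becomes $r_n = s_n \Phi^{-1}(\varepsilon_t)$.

\begin{itemize}
\item[a)] Under $C$, the vectors $(V_k,\ldots,V_1)$ and $(V_0,\ldots,V_{k-1})$ have the same law: the pair-copulas are symmetric, so both are D-vines with parameter $\alpha_j$ at distance $j$. Hence $b_k = r_{k-1}(x_k,\ldots,x_1)$, and Eq.~\ref{Eq:Key} reads
\begin{align}
r_k(x_0,\ldots,x_k) = r_{k-1}(x_0,\ldots,x_{k-1}) - \alpha_k\, r_{k-1}(x_k,\ldots,x_1).
\label{Eq:Reversal}
\end{align}
By induction $r_k = x_0 - \sum_{j=1}^k \phi_j^{(k)} x_j$, because comparing the coefficients of $x_j$ in Eq.~\ref{Eq:Reversal} gives exactly Eq.~\ref{Eq:AR}. The updating equation for $W_t$ is $r_p(X_t,\ldots,X_{t-p}) = \xi_t$, that is, $\phi(B) X_t = \xi_t$.

\item[b)] Under $K$, independence of $V_1,\ldots,V_q$ gives $b_k = s_{k-1} x_k$. Since $\beta_k s_{k-1} = \sigma_{\beta}\theta_k$ by Eq.~\ref{Eq:MA}, summing Eq.~\ref{Eq:Key} gives $r_q = x_0 - \sigma_{\beta} \sum_{k=1}^q \theta_k x_k$. The updating equation for $U_t$ is $r_q = \eta_t$ at $(v_0,\ldots,v_q) = (U_t,\varepsilon_{t-1},\ldots,\varepsilon_{t-q+1},W_{t-q})$. Thus, for every $p \geq 0$,
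\begin{align}
Y_t = \vartheta(B)\eta_t + \sigma_{\beta}\theta_q X_{t-q}.
\label{Eq:Y}
\end{align}
For $p = 0$ we have $\sigma_{\beta} X_{t-q} = \eta_{t-q}$, and this is the MA$(q)$ equation.

\item[c)] Apply $\phi(B)$ to Eq.~\ref{Eq:Y}. By a), $\sigma_{\beta}\phi(B) X_{t-q} = \sigma_{\beta}\xi_{t-q} = \sigma_{\alpha}\eta_{t-q}$, so
\begin{align*}
\phi(B) Y_t = \bigl[ \phi(B)\vartheta(B) + \sigma_{\alpha}\theta_q B^q \bigr] \eta_t = \Psi(B)\eta_t.
\end{align*}
For $p \geq 1$ the polynomial $\Psi$ has constant term one and degree at most $p+q-1$. Its coefficient of $z^j$ is Eq.~\ref{Eq:ARMA}.
\end{itemize}

It remains to check that the processes are stationary and Gaussian with the stated moments. Let $P_k(z) = 1 - \sum_{j=1}^k \phi_j^{(k)} z^j$. Setting $x_j = z^j$ in the linear identity~\eqref{Eq:Reversal} gives $P_k(z) = P_{k-1}(z) - \alpha_k z^k P_{k-1}(1/z)$. The coefficients are real, so $|P_k - P_{k-1}| = |\alpha_k|\,|P_{k-1}|$ on $|z| = 1$. Rouch\'e's theorem says that polynomials $P,Q$ with $|Q - P| < |P|$ on $|z| = 1$ have equally many zeros in $|z| \leq 1$. By induction from $P_0 = 1$, the polynomial $\phi = P_p$ has none. Hence $1/\phi(z) = \sum_{j \geq 0} \pi_j z^j$ with $\sum_j |\pi_j| < \infty$.

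Each $X_t$ is $N(0,1)$ by assumption, so $\sum_j |\pi_j X_{t-j}| < \infty$ almost surely. We may therefore apply $1/\phi(B)$ to $\phi(B)X_t = \xi_t$ and obtain $X_t = \sum_{j \geq 0} \pi_j \xi_{t-j}$. Thus $\{X_t\}$ is stationary, Gaussian and centered, and by Eq.~\ref{Eq:Y} so is $\{Y_t\}$. Moreover $X_{t-q}$ is independent of $\eta_t,\ldots,\eta_{t-q+1}$. With the $s_k$ of $K$ we have $\sigma_{\beta}^2\theta_k^2 = s_{k-1}^2 - s_k^2$, and Eq.~\ref{Eq:Y} gives $\mathrm{Var}(Y_t) = s_q^2 + \sum_{k=1}^q (s_{k-1}^2 - s_k^2) = 1$.
\end{proof}

\end{document}
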